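Claude

*Autonomous unpublished manuscript*

Research Article

# The Sharp Error Tolerance for Mixing Predictor and Corrector in an Approximate Proximal Point Algorithm

The approximate proximal point algorithm of Huang, Liu, and Gao averages an anchor, an inexact proximal point, and its projection correction. This paper asks how large a fixed relative error $\nu$ the average can tolerate when neither the errors nor the correction weights are summable. We consider convex functions that attain their minimum on a Hilbert space, nondecreasing proximal parameters, and vanishing anchor weights. For $\nu<\sqrt3/2$, the objective values converge to the minimum however the predictor and the corrector are weighted, and the iterates converge strongly on well-posed problems. The constant is sharp whenever the ratio of consecutive proximal parameters tends to one: for every larger tolerance, alternating the two steps can diverge on a norm in the plane, although each step alone converges for all $\nu<1$. We also obtain two-sided bounds for convergent weights, and a convergence rate for polynomial parameters and sufficiently strong anchoring.

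## 1. Introduction

Let $f:H\to(-\infty,+\infty]$ be a proper closed convex function on a real Hilbert space $H$. Minimizing $f$ amounts to solving the maximal monotone inclusion

$$0\in\partial f(z). \tag{1.1}$$

Given $u^k$ and $\beta_k>0$, an approximate proximal point algorithm [1] computes a *predictor* $\tilde u^k$. We are concerned with a fixed relative tolerance $\nu\in[0,1)$:

$$u^k+e^k\in\tilde u^k+\beta_k\partial f(\tilde u^k),\qquad \|e^k\|\le\nu\|u^k-\tilde u^k\|. \tag{1.2}$$

There are two classical ways to continue. The first is to accept $\tilde u^k$. This gives a descent method, a viewpoint developed by Humes and Silva [2], although the iterates may be unbounded in infinite dimensions [3]. The second, due to Solodov and Svaiter [4], is to move to the *corrector* $u^k-\alpha_kd^k$, where

$$d^k=u^k-\tilde u^k+e^k,\qquad \alpha_k=\frac{\langle u^k-\tilde u^k,d^k\rangle}{\|d^k\|^2}. \tag{1.3}$$

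This step does not increase the distance to any solution. Both properties hold for every $\nu<1$.

Following He et al. [5] and Qin et al. [6], Huang et al. [7] proposed to use both points, together with an anchor $u$ and the projection onto a closed convex set $C$:

$$u^{k+1}=\lambda_ku+\delta_kP_C[u^k-\alpha_kd^k]+\gamma_k\tilde u^k. \tag{1.4}$$

Their strong convergence theorem assumes, among other things, that $\sum\|e^k\|<\infty$ and $\sum\delta_k<\infty$. Under these assumptions the corrector fades out and the value of $\nu$ plays no role. This leaves a natural question: *for which tolerances can the predictor and the corrector really be mixed?*

Neither classical argument answers it. The predictor may increase the distance to the solutions, and the corrector may increase $f$. Later work has treated anchored methods with vanishing relative tolerances [8], worst-case analysis of inexact proximal methods with prescribed step coefficients [9], inexact Halpern acceleration [10], and bounded absolute errors [11]. We know of no published result for the mixture (1.4) under (1.2) alone.

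In this paper, we show that the answer is $\sqrt3/2$. Suppose that $\{\beta_k\}$ is nondecreasing and $\lambda_k\to0$.

- If $\nu<\sqrt3/2$, then $f(\tilde u^k)\to\min f$ for arbitrary weights $\delta_k,\gamma_k$. The endpoint $\nu=\sqrt3/2$ is included when $\beta_k\to\infty$ and $\sum\lambda_k=\infty$, as is assumed in [7].
- If $\nu>\sqrt3/2$ and $\beta_{k+1}/\beta_k\to1$, then alternating weights can give $f(\tilde u^k)\to\infty$ for a weighted $\ell^1$ norm on $\mathbb R^2$.
- If $C=H$ and $\{\delta_k\}$ converges, then every $\nu<\frac12\sqrt{1+2\sqrt2}\approx0.978$ is admissible. However, if the limit lies in $(0,1)$ and $\beta_{k+1}/\beta_k\to1$, divergence is still possible for $\nu$ close to $1$.

The key fact is that, for $\nu\le\sqrt3/2$, neither step increases the Moreau envelope with the *doubled* parameter $2\beta_k$. The use of an envelope as a merit function, with a parameter different from the stepsize, is familiar from other settings; see Davis and Drusvyatskiy [12]. Unlike [7], we do not claim convergence to the minimizer nearest to $u$.

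Section 2 collects the tools, and Section 3 proves convergence. Section 4 derives a rate and some parameter rules. Section 5 constructs the divergent sequences, and Section 6 concludes.

Throughout, $f$ has a minimizer $z$, $f^*=f(z)$, and $C$ is a closed convex set containing $\operatorname{dom}f$.

## 2. Preliminaries

*Definition 2.1.* For $\mu>0$, the Moreau envelope of $f$ is

$$f_\mu(a)=\min_{y\in H}\Big\{f(y)+\frac{\|a-y\|^2}{2\mu}\Big\}. \tag{2.1}$$

The minimum is attained at $J_\mu a=(I+\mu\partial f)^{-1}a$. Clearly $f_\mu$ is nonincreasing in $\mu$, and $0\le f_\mu(a)-f^*\le\|a-z\|^2/(2\mu)$.

*Definition 2.2.* The function $f$ is *well posed* if $f(x^k)\to f^*$ implies $\|x^k-z\|\to0$.

Strongly convex functions are well posed. In finite dimensions, so is every proper closed convex function with a unique minimizer.

**Lemma 2.3** (see [13]). *The function $f_\mu$ is convex and differentiable, and $\nabla f_\mu=(I-J_\mu)/\mu$ is $1/\mu$-Lipschitz. In particular, $\nabla f_\mu(x+\mu g)=g$ whenever $g\in\partial f(x)$.*

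**Lemma 2.4** (see [14]). *If $a_k\ge0$, $\lambda_k\in[0,1]$, $\sum\lambda_k=\infty$, $b_k\to0$, and $a_{k+1}\le(1-\lambda_k)a_k+\lambda_kb_k$, then $a_k\to0$.*

**Lemma 2.5.** *Let $g\in\partial f(x)$, $a,b\in H$, $\mu,\mu'>0$, and $t\in[0,1]$. With $\zeta=J_\mu a-x$, one has*

$$f_\mu(a)-f_{\mu'}(b)\ge\frac{\|a-x-\zeta\|^2}{2\mu}+(1-t)\langle g,\zeta\rangle-\frac{\|b-x-t\zeta\|^2}{2\mu'}. \tag{2.2}$$

*Proof.* Convexity and the subgradient inequality give

$$f(x+t\zeta)\le tf(x+\zeta)+(1-t)f(x)\le f(x+\zeta)-(1-t)\langle g,\zeta\rangle.$$

Evaluate $f_\mu(a)$ at its minimizer $x+\zeta$, and bound $f_{\mu'}(b)$ by the trial point $x+t\zeta$. $\square$

## 3. The Algorithm and Convergence Analysis

*Algorithm 3.1* (see [7]). Take $u,u^0\in C$, $\nu\in[0,1)$, and $\beta_k>0$. Take $\lambda_k,\delta_k,\gamma_k\ge0$ with $\lambda_k+\delta_k+\gamma_k=1$ and $\lambda_k\to0$. At step $k$, find any pair $(\tilde u^k,e^k)$ satisfying (1.2), and define $u^{k+1}$ by (1.3) and (1.4). If $d^k=0$, then $u^k=\tilde u^k$, and we put $\alpha_k=1$.

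*Remark 3.2.* The choice $\gamma_k\equiv1$ gives the uncorrected method. The choice $\delta_k\equiv1$, $C=H$ gives the method of [4]. We restrict attention to subdifferentials because, for general monotone operators, the uncorrected method can already diverge [4].

We use the notation

$$w^k=u^k-\tilde u^k,\qquad p^k=w^k-\alpha_kd^k,\qquad \theta_k=\frac{\delta_k}{1-\lambda_k}\in[0,1],$$

with $\theta_k=0$ if $\lambda_k=1$. The vector $p^k$ is the component of $w^k$ orthogonal to $d^k$. Hence $\|p^k\|\le\|e^k\|$ and $\|\alpha_kd^k\|\le\|w^k\|$. The update becomes

$$u^{k+1}=\lambda_ku+(1-\lambda_k)\bar u^k,\qquad \bar u^k=(1-\theta_k)\tilde u^k+\theta_kP_C[\tilde u^k+p^k]. \tag{3.1}$$

In the next two proofs we write $x=\tilde u^k$ and drop the index from $w,d,e,p,\beta,\theta$.

**Lemma 3.3.** *Let $0<\Theta\le1$, $\theta_k\le\Theta$, and $r\ge1$. Put $\mu=\beta_k/(1-\Theta/2)$ and $\kappa=\Theta^2/(4r)$. Then*

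$$f_{r\mu}(\bar u^k)\le f_\mu(u^k)-\frac1{2\mu}\Big(1-\frac{\nu^2}{1-\kappa}\Big)\|w^k\|^2. \tag{3.2}$$

*In particular, for every $\theta_k\in[0,1]$,*

$$f_{2\beta_k}(\bar u^k)\le f_{2\beta_k}(u^k)-\frac{3-4\nu^2}{12\beta_k}\|w^k\|^2. \tag{3.3}$$

*Proof.* Let $t=\Theta/2$ and $\zeta=J_\mu u^k-x$. The point $\bar u^k$ lies on the segment from $x$ to $x'=x+\Theta(P_C[x+p]-x)$. Since $x+\zeta/2\in\operatorname{dom}f\subset C$,

$$\|x'-x-t\zeta\|=\Theta\|P_C[x+p]-(x+\zeta/2)\|\le t\|\zeta-2p\|.$$

Therefore $\|\bar u^k-x-t\zeta\|\le t\max\{\|\zeta\|,\|\zeta-2p\|\}$. Apply Lemma 2.5 with $g=d/\beta$. Since $(1-t)\mu=\beta$, we obtain

$$2\mu\big[f_\mu(u^k)-f_{r\mu}(\bar u^k)\big]\ge\|w-\zeta\|^2+2\langle d,\zeta\rangle-\kappa\max\{\|\zeta\|^2,\|\zeta-2p\|^2\}. \tag{3.4}$$

If the maximum is $\|\zeta\|^2$, the right-hand side equals

$$\|w\|^2+2\langle d-w,\zeta\rangle+(1-\kappa)\|\zeta\|^2\ \ge\ \|w\|^2-\frac{\|d-w\|^2}{1-\kappa}. \tag{3.5}$$

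Otherwise, put $\zeta'=\zeta-2p$ and $w'=w-2p$. Since $p\perp d$, the right-hand side of (3.4) is the left-hand side of (3.5) with $(w',\zeta')$ in place of $(w,\zeta)$. The vector $w'$ is the reflection of $w$ in the span of $d$, so $\|w'\|=\|w\|$ and $\|d-w'\|=\|d-w\|$. The same lower bound follows.

Now $\|d-w\|=\|e\|\le\nu\|w\|$ gives (3.2). Taking $\Theta=r=1$ gives (3.3). $\square$

When the weights stay near a single value, a larger tolerance is obtained by letting $t$ depend on the step.

**Lemma 3.4.** *Let $C=H$ and $\delta\in(0,1]$, and suppose that*

$$\sqrt{1-\nu^2}>c(\delta):=\frac{\delta+\sqrt{1-\delta^2}-1}{2}. \tag{3.6}$$

*There are $m,\varepsilon>0$ and a neighborhood $U$ of $\delta$, depending only on $\nu$ and $\delta$, such that*

$$f_{m\beta_k}(\bar u^k)\le f_{m\beta_k}(u^k)-\varepsilon\|w^k\|^2/\beta_k\qquad\text{whenever }\theta_k\in U.$$

*Proof.* We may assume $d\ne0$. For any $q\in H$ and $t\in[0,1)$, take $\mu'=\mu$ in (2.2) and minimize its right-hand side over $\zeta$. This gives

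$$2\mu\big[f_\mu(u^k)-f_\mu(x+q)\big]\ge\|w\|^2-\|q\|^2-\frac{\|w-tq-(1-t)\mu d/\beta\|^2}{1-t^2}. \tag{3.7}$$

Put $\gamma=1-\delta$. If $\delta<1$, let $c=c(\delta)\in(0,\delta/2)$ and $n=c(\delta-c)/(\gamma+c)$. If $\delta=1$, take any $c\in(0,\sqrt{1-\nu^2})$ and $n=1$. Set $m=n/c^2$, $\mu=m\beta$, and $\hat d=d/c^2$.

Write $w=h\hat d+p$ and $\tau=\|p\|/\|\hat d\|$. Criterion (1.2) says that $(h,\tau)$ belongs to the compact set

$$\Omega=\{(h,\tau):(1-\nu^2)(h^2+\tau^2)\le c^2(2h-c^2)\}.$$

Since $c^2<1-\nu^2$, every point of $\Omega$ satisfies

$$h>0,\qquad \tau^2<2h-c^2-h^2. \tag{3.8}$$

For $q=\theta p$, the right-hand side of (3.7) is $\|\hat d\|^2Q_\theta(t)/(1-t^2)$, where

$$Q_\theta(t)=2hn(1-t)-n^2(1-t)^2-t^2h^2-(t-\theta)^2\tau^2.$$

We show that at each point of $\Omega$ some $t\in[0,1)$ has $Q_\delta(t)>0$. Write

$$Q_\delta(t)=Q_\delta(0)+2Tt-St^2,\qquad T=n^2-hn+\delta\tau^2,\qquad S=n^2+h^2+\tau^2>T.$$

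If $T<0$, then $Q_\delta(0)=2hn-n^2-\delta^2\tau^2>hn>0$. If $T\ge0$, take $t=T/S$. Expansion gives

$$S\,Q_\delta(T/S)=2nh^3-\tau^2P(h),\qquad P(h)=\delta^2h^2-2\gamma nh+\gamma^2n^2. \tag{3.9}$$

This is positive if $P(h)\le0$. For $\delta=1$ it equals $h^2(2h-\tau^2)$, which is positive by (3.8). In the remaining case, positivity follows from (3.8) and the identity

$$2nh^3-(2h-c^2-h^2)P(h)=\big(\delta h^2-(\delta-n)h+c\gamma n\big)^2. \tag{3.10}$$

To check (3.10), note that $2c^2+2\gamma c=\gamma\delta$. Together with the definition of $n$, this gives

$$\delta-n=\frac{\gamma n}{c}+c,\qquad c\delta-\gamma n=\frac{c^2}{\gamma+c}=\frac{\gamma n}{c}-c.$$

The first relation matches the coefficients of $h$. The two together give $(\delta-n)^2-4\gamma n=(c\delta-\gamma n)^2$, which matches those of $h^2$. The other coefficients agree directly.

Finally, the function

$$(h,\tau,\theta)\mapsto\sup_{0\le t<1}\frac{Q_\theta(t)}{(1-t^2)(h^2+\tau^2)}$$

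is lower semicontinuous, and it is positive on the compact set $\Omega\times\{\delta\}$. It therefore has a positive lower bound on $\Omega\times U$ for some neighborhood $U$ of $\delta$. Since $\|w\|^2=(h^2+\tau^2)\|\hat d\|^2$, the assertion follows from (3.7). $\square$

For a fixed $m>0$, set

$$\mu_k=m\beta_k,\qquad E_k=f_{\mu_k}(u^k)-f^*,\qquad G^k=\nabla f_{\mu_k}(u^k),$$

$$W_k=\|w^k\|^2/\beta_k,\qquad R_k=\|u^k-z\|,\qquad D=\|u-z\|,\qquad K=4+1/m.$$

**Lemma 3.5.** *For every $k$,*

- (i) $f(\tilde u^k)-f^*\le\max\{1,m\}E_k$;
- (ii) $\|G^k\|\le K\|w^k\|/\beta_k$ *and* $\beta_kE_k^2\le K^2R_k^2W_k$;
- (iii) $R_{k+1}\le\lambda_kD+(1-\lambda_k)(R_k+\|w^k\|)$.

*Proof.* Let $g=d^k/\beta_k$. Replacing $f$ in (2.1) by its affine minorant at $\tilde u^k$ with slope $g$ gives

$$f_{\beta_k}(u^k)\ge f(\tilde u^k)+\frac{\|w^k\|^2-\|e^k\|^2}{2\beta_k}\ge f(\tilde u^k).$$

Also, (2.1) gives $f_{\beta_k}-f^*\le\max\{1,m\}(f_{\mu_k}-f^*)$. This proves (i).

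By Lemma 2.3, $\|G^k-g\|\le\|w^k-\mu_kg\|/\mu_k$. Since $\|g\|\le2\|w^k\|/\beta_k$, the first part of (ii) follows. The second part follows from $E_k\le\langle G^k,u^k-z\rangle$.

Both $\tilde u^k$ and $P_C[u^k-\alpha_kd^k]$ lie within $R_k+\|w^k\|$ of $z\in C$, which proves (iii). $\square$

We now prove the convergence of Algorithm 3.1.

**Theorem 3.6.** *Let $\{u^k\}$ be generated by Algorithm 3.1, where $\beta_{k+1}\ge r\beta_k$ for all $k$ and some $r\ge1$. Suppose that one of the following conditions holds:*

- (A) $\nu^2+\dfrac{1}{4r}\big(\limsup_{k}\delta_k\big)^2<1$;
- (B) $C=H$, $\delta_k\to\delta\in[0,1]$, *and (3.6) holds;*
- (C) $\nu\le\sqrt3/2$, $\beta_k\to\infty$, *and* $\sum\lambda_k=\infty$.

*Then $f(\tilde u^k)\to f^*$. If $f$ is well posed, then $\{u^k\}$ converges strongly to $z$.*

*In particular, these conclusions hold for arbitrary weights $\delta_k,\gamma_k$ when $\nu<\sqrt3/2$.*

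*Proof.* Since $\lambda_k\to0$, we have $\theta_k-\delta_k\to0$. Under (A), choose $\Theta\in(0,1]$ with $\nu^2+\Theta^2/(4r)<1$ and $\theta_k\le\Theta$ for large $k$, and apply Lemma 3.3. Under (B), apply Lemma 3.4 if $\delta>0$; the case $\delta=0$ is contained in (A). In either case there are $m,\varepsilon>0$ such that, for all large $k$,

$$0\le f_{\mu_{k+1}}(\bar u^k)-f^*\le E_k-\varepsilon W_k. \tag{3.11}$$

Under (C), inequality (3.3) gives (3.11) with $m=2$ and $\varepsilon=0$. The rest of the proof has three parts.

*Claim 1.* Under (A) or (B), the numbers $A_k=E_k-\frac\varepsilon2W_k$ satisfy, for all large $k$,

$$\frac{E_k}2\le A_k\le E_k,\qquad A_{k+1}\le(1-\lambda_k)A_k-\frac\varepsilon4W_k+\frac{K^2D^2}{2\varepsilon}\,\frac{\lambda_k^2}{\beta_{k+1}}. \tag{3.12}$$

The first assertion follows from $\varepsilon W_k\le E_k$. For the second, write the gradient inequality for $f_{\mu_{k+1}}$ at $u^{k+1}$, once toward $\bar u^k$ and once toward $z$. Add the two inequalities with weights $1-\lambda_k$ and $\lambda_k$. Since

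$$(1-\lambda_k)\bar u^k+\lambda_kz-u^{k+1}=\lambda_k(z-u),$$

we obtain from (3.11) that

$$E_{k+1}\le(1-\lambda_k)(E_k-\varepsilon W_k)+\lambda_kD\|G^{k+1}\|.$$

By Lemma 3.5(ii) and Young's inequality, the last term is at most $\frac\varepsilon2W_{k+1}+K^2D^2\lambda_k^2/(2\varepsilon\beta_{k+1})$. This gives (3.12) once $\lambda_k\le1/2$.

*Claim 2.* $E_k\to0$, and hence $f(\tilde u^k)\to f^*$ by Lemma 3.5(i).

Under (C), convexity of the envelope and (3.11) give

$$E_{k+1}\le(1-\lambda_k)E_k+\lambda_k\frac{D^2}{4\beta_{k+1}},$$

so Lemma 2.4 applies. Under (A) or (B) with $\sum\lambda_k=\infty$, Lemma 2.4 applies to (3.12).

It remains to treat (A) or (B) with $\sum\lambda_k<\infty$. Then (3.12) shows that $\{A_k\}$ converges and $\sum W_k<\infty$. By Lemma 3.5(iii), the Cauchy–Schwarz inequality, and the monotonicity of $\{\beta_k\}$,

$$R_k\le R_0+D\sum_j\lambda_j+\Big(k\beta_k\sum_jW_j\Big)^{1/2}.$$

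Thus $R_k^2=O(k\beta_k)$, and Lemma 3.5(ii) gives $\sum_{k\ge1}E_k^2/k<\infty$. Hence $\liminf E_k=0$. The limit of $\{A_k\}$ is therefore zero, and $E_k\le2A_k\to0$.

*Claim 3.* If $f$ is well posed, then $u^k\to z$.

By Claim 2, $\tilde u^k\to z$. Since $\tilde u^k\in C$,

$$\|\bar u^k-\tilde u^k\|\le\|p^k\|\le\nu\|w^k\|\le\nu\big(R_k+\|\tilde u^k-z\|\big).$$

Consequently $R_{k+1}\le\nu R_k+2\|\tilde u^k-z\|+\lambda_kD$. Since $\nu<1$, we conclude that $R_k\to0$. $\square$

## 4. Applications

For $\beta_k=\beta_0(k+1)^s$, the classical estimate for the exact proximal point algorithm is $f(u^k)-f^*=O(k^{-s-1})$; see Güler [15]. A sufficiently strong anchor gives the same order under a fixed relative error. It also keeps the iterates bounded, with no coercivity assumption on $f$.

**Theorem 4.1.** *In Algorithm 3.1, let $\beta_k=\beta_0(k+1)^s$ with $s\ge0$, and let $k\lambda_k\to b\in(s+1,\infty)$. Suppose that (A) holds with $r=1$, or that (B) holds. Then*

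$$f(\tilde u^k)-f^*=O(k^{-s-1}).$$

*Moreover, $\{u^k\}$ is bounded, and all its weak cluster points minimize $f$.*

*Proof.* Fix $0<\sigma<b-s-1$ and put $\hat A_k=k^{s+1}A_k$. By (3.12), there is a constant $M$ such that $\hat A_{k+1}\le(1-\sigma/k)\hat A_k+M/k$ for large $k$. Hence $\{\hat A_k\}$ is bounded, and Lemma 3.5(i) gives the rate.

Summing (3.12) over $N\le k<2N$ gives $\sum_{k=N}^{2N-1}W_k=O(N^{-s-1})$. Thus $\sum_{k=N}^{2N-1}\|w^k\|^2=O(1/N)$. It follows that $w^k\to0$ and that $\sum_{k=N}^{2N-1}\|w^k\|\le M'$ for a constant $M'$.

Put $\rho_k=\max\{R_k-D,0\}$. Lemma 3.5(iii) gives $\rho_{k+1}\le(1-\lambda_k)\rho_k+\|w^k\|$. Eventually $\lambda_k\ge1/(k+1)$, so $\prod_{k=N}^{2N-1}(1-\lambda_k)\le1/2$ for large $N$. Therefore

$$\rho_{2N}\le\tfrac12\rho_N+M',\qquad \rho_k\le\rho_N+M'\quad(N\le k\le2N),$$

and $\{u^k\}$ is bounded. Its weak cluster points are those of $\{\tilde u^k\}$, and these are minimizers by weak lower semicontinuity. $\square$

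*Remark 4.2.* For nondecreasing $\{\beta_k\}$, Theorem 3.6 offers three ways to use a tolerance above $\sqrt3/2$.

- (i) If $\delta_k\to0$, as in [7], every $\nu<1$ is admissible. For $\nu=0.9$, the value used in the experiments of [7], $\limsup\delta_k\le0.87$ is enough.
- (ii) Arbitrary weights are admissible if $r>1/(4-4\nu^2)$. For $\nu=0.9$, one may take $\beta_{k+1}=\frac43\beta_k$.
- (iii) The maximum of $c(\delta)$ is $(\sqrt2-1)/2$. Hence, for $C=H$, all convergent weights are admissible when $\nu<\frac12\sqrt{1+2\sqrt2}$.

*Remark 4.3.* The analysis also applies when $\alpha_k$ is replaced by $1$, which gives the corrector $\tilde u^k-e^k$ of [5, 6]. Let $C=H$, $\theta_k\equiv\delta\in(0,1)$, and $\{\beta_k\}$ be nondecreasing. In (3.7), take $q=-\delta e$, $t=\delta$, and $\mu=\delta\beta/(1-\delta)$. The right-hand side becomes

$$2\delta\langle w,d\rangle-\frac{2\delta^2}{1+\delta}\|d\|^2\ \ge\ \frac{\delta(1-\delta)}{1+\delta}(1-\nu)^2\|w\|^2,$$

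because $2\langle w,d\rangle\ge\|d\|^2$ and $\|d\|\ge(1-\nu)\|w\|$. Thus (3.11) holds. Lemma 3.5(iii) holds with $2\|w^k\|$ in place of $\|w^k\|$, and still $\|\bar u^k-\tilde u^k\|\le\nu\|w^k\|$. The conclusions of Theorem 3.6 therefore hold for *every* $\nu<1$. Theorem 5.2(ii) below shows that this is false for the stepsize (1.3).

## 5. Divergence Results

In the constructions of this section, $H=C=\mathbb R^2$ and

$$f(a,y)=|a|+L|y|,\qquad L>0. \tag{5.1}$$

This function is well posed. We fix any sequences such that

$$\lambda_k\in[0,1],\qquad\lambda_k\to0,\qquad 0<\beta_k\le\beta_{k+1},\qquad \beta_{k+1}/\beta_k\to1. \tag{5.2}$$

**Lemma 5.1.** *Suppose that $\delta_{2j}\to\delta'$ and $\delta_{2j+1}\to\delta''$. Let $(h_0,\tau_0)$ and $(h_1,\tau_1)$ lie in the disk $(h-1)^2+\tau^2\le\nu^2$, and suppose that*

$$\Gamma:=-h_0-h_1+(1-\delta')\frac{\tau_0(\delta''\tau_1-\tau_0)}{h_0}+(1-\delta'')\frac{\tau_1(\delta'\tau_0-\tau_1)}{h_1}>0. \tag{5.3}$$

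*Then, for suitable $L$ and $u=u^0$, Algorithm 3.1 has a run with $f(\tilde u^k)\to\infty$ and $\|u^k\|\to\infty$.*

*Proof.* Put $b_k=\beta_k/(1-\nu^2)$. Squaring shows that, for all vectors $g$ and $w$,

$$\|\beta_kg-w\|\le\nu\|w\|\iff\|w-b_kg\|\le\nu b_k\|g\|. \tag{5.4}$$

Extend $(h_k,\tau_k)$ with period two, and note that $h_k\ge1-\nu>0$. Let $u=u^0=(a_0,0)$, where $a_0$ will be chosen last. Given $u^k=(a_k,y_k)$, define

$$\xi_k=\frac{y_k/b_k-\tau_k}{h_k},\qquad g^k=(1,\xi_k),\qquad w^k=b_k\big[h_k(1,\xi_k)+\tau_k(-\xi_k,1)\big].$$

Put $\tilde u^k=u^k-w^k$ and $e^k=\beta_kg^k-w^k$, and define $u^{k+1}$ by (1.3) and (1.4). By (5.4), the error bound in (1.2) holds. The choice of $\xi_k$ gives

$$\tilde u^k=(\tilde a_k,0),\qquad \tilde a_k=a_k-b_k(h_k-\tau_k\xi_k).$$

Since $p^k=b_k\tau_k(-\xi_k,1)$, formula (3.1) reads

$$y_{k+1}=\delta_kb_k\tau_k,\qquad a_{k+1}-a_0=(1-\lambda_k)(a_k-a_0+b_k\Delta_k), \tag{5.5}$$

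where $\Delta_k=-h_k+(1-\theta_k)\tau_k\xi_k$. In particular, $\xi_k$, $a_k-a_0$, and $\tilde a_k-a_0$ do not depend on $a_0$.

By (5.2) and (5.5), $\{\xi_k\}$ converges along the even and along the odd indices, and $\Delta_k+\Delta_{k+1}\to\Gamma$. Thus $\sigma_k=(a_k-a_0)/b_k$ satisfies

$$\sigma_{k+2}=\ell_k\sigma_k+\Gamma+o(1),\qquad \ell_k=(1-\lambda_k)(1-\lambda_{k+1})\frac{b_k}{b_{k+2}}\in[0,1],\qquad\ell_k\to1.$$

Fix $N>0$. For large $k$, the inequality $\sigma_k\le N$ implies $\sigma_{k+2}\ge\sigma_k+\Gamma/2$, while $\sigma_k\ge N$ implies $\sigma_{k+2}\ge N$. Hence $\sigma_k\to\infty$. It follows that both $a_k-a_0$ and $\tilde a_k-a_0=b_k(\sigma_k+O(1))$ tend to infinity.

Now choose $a_0$ so large that every $\tilde a_k$ is positive, and choose $L>\sup_k|\xi_k|$. Then $g^k\in\{1\}\times[-L,L]=\partial f(\tilde u^k)$, so the inclusion in (1.2) also holds. $\square$

**Theorem 5.2.** *Assume (5.2) and $\nu<1$. In each of the following cases, Algorithm 3.1 has a run on a function (5.1) with $f(\tilde u^k)\to\infty$ and $\|u^k\|\to\infty$:*

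- (i) $\nu>\sqrt3/2$, *with $\gamma_k=0$ for even $k$ and $\delta_k=0$ for odd $k$;*
- (ii) $\delta_k\to\delta\in(0,1)$ *and* $\sqrt{1-\nu^2}\le\frac13\delta\sqrt{1-\delta}$.

*Proof.* (i) Here $\delta'=1$ and $\delta''=0$. Take

$$(h_0,\tau_0)=\Big(\frac12,\sqrt{\nu^2-\frac14}\Big),\qquad (h_1,\tau_1)=\Big(\frac16,\frac{\sqrt2}{6}\Big).$$

The squared distances of these points from $(1,0)$ are $\nu^2$ and $3/4$. Moreover, $\Gamma=\sqrt{2\nu^2-1/2}-1>0$.

(ii) Put $\gamma=1-\delta$, $c=\sqrt{1-\nu^2}$, and $B=\delta\sqrt\gamma/c\ge3$. Take

$$(h_0,\tau_0)=(\gamma,\sqrt\gamma),\qquad(h_1,\tau_1)=(c^2,c\nu).$$

The squared distances from $(1,0)$ are $1-\gamma\delta\le\nu^2$ and $\nu^2$. Substitution in (5.3) gives

$$\begin{aligned}\Gamma&=\gamma(B\nu-2-\nu^2)+c^2(B\nu-1)\\&\ge-(1-\nu)(2-\nu)+(1-\nu^2)(3\nu-1)=3(1-\nu)(\nu^2+\nu-1).\end{aligned}$$

This is positive because $\nu^2\ge8/9$. In both cases, Lemma 5.1 completes the proof. $\square$

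We can now answer the question of the introduction.

**Theorem 5.3.** *Let $\dim H\ge2$ and $\nu\in[0,1)$. Fix sequences satisfying (5.2) with $\beta_k\to\infty$ and $\sum\lambda_k=\infty$. The following are equivalent:*

- (i) $\nu\le\sqrt3/2$;
- (ii) *for every $f$, $C$, and choice of weights $\delta_k,\gamma_k$, every run of Algorithm 3.1 satisfies $f(\tilde u^k)\to f^*$;*
- (iii) *for every well-posed $f$, every $C$, and every choice of weights, every run converges strongly to the minimizer.*

*Proof.* Theorem 3.6(C) shows that (i) implies (ii) and (iii). If (i) fails, identify $\mathbb R^2$ with a plane in $H$ and add to (5.1) the norm of the orthogonal component. The resulting function is well posed, and the run of Theorem 5.2(i) remains admissible with $C=H$. It violates both (ii) and (iii). $\square$

*Remark 5.4.* We have

$$c(\delta)=\frac{\delta\sqrt{1-\delta}}{\sqrt{1+\delta}+\sqrt{1-\delta}}\le\frac{\delta\sqrt{1-\delta}}{\sqrt2}.$$

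Suppose that $C=H$, $\dim H\ge2$, (5.2) holds, and $\delta_k\to\delta\in(0,1)$. By Theorems 3.6(B) and 5.2(ii), the critical value of $\sqrt{1-\nu^2}$ then lies between $\frac13\delta\sqrt{1-\delta}$ and $\frac1{\sqrt2}\delta\sqrt{1-\delta}$.

*Example 5.5.* Let $f(a,y)=|a|+3|y|$ and $\lambda_k=0$, and start from $(a,0)$ with $a>13$. Table 1 lists a corrector step followed by a predictor step, for two choices of $\nu$ and $\beta_k$. Both corrector steps have $\alpha_k=2$.

Table 1: Two consecutive steps, in exact arithmetic.

| $\nu$ | $\beta_k$ | Step | $\tilde u^k$ | $d^k$ | $\Vert e^k\Vert^2/\Vert w^k\Vert^2$ | $u^{k+1}$ |
|---|---|---|---|---|---|---|
| $0.9$ | $2$ | corrector | $(a-13,0)$ | $(2,-3)$ | $10/13$ | $(a-4,6)$ |
| $0.9$ | $2$ | predictor | $(a+1,0)$ | $(2,6)$ | $49/61$ | $(a+1,0)$ |
| $\sqrt3/2$ | $3/2$ | corrector | $(a-9,0)$ | $(3/2,-3/\sqrt2)$ | $3/4$ | $(a-3,3\sqrt2)$ |
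| $\sqrt3/2$ | $3/2$ | predictor | $(a,0)$ | $(3/2,3\sqrt2)$ | $3/4$ | $(a,0)$ |

For $\nu=0.9$, the iterates move one unit away from the minimizer every two steps. For $\nu=\sqrt3/2$, they cycle. Hence the strict inequality in condition (A) cannot be relaxed without further assumptions, such as those in (C).

## 6. Conclusion

For convex minimization with nondecreasing proximal parameters and vanishing anchor weights, the predictor and the projection corrector can be mixed arbitrarily when $\nu<\sqrt3/2$. No summability assumption is needed. When $\beta_{k+1}/\beta_k\to1$, this constant cannot be increased, even in the plane. For a fixed mixing weight, we have determined the critical value of $\sqrt{1-\nu^2}$ only up to the factor $3/\sqrt2$, and its exact value remains open.
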